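# CAPACITY THRESHOLDS FOR THE LOCATION BASED HEURISTIC IN VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

The location based heuristic of Bramel and Simchi-Levi has two versions. The star connection version is known to be asymptotically optimal for a fixed vehicle capacity, but the seed tours version usually did better in their experiments. We analyze both, assuming that the location problem and the individual tours are solved exactly. For a fixed capacity, we show that the seed tours version is also asymptotically optimal. We then let the capacity $Q$ grow with the number $n$ of customers, who are uniformly distributed in a convex region and have independent, identically distributed, bounded integer demands. The star connection version is asymptotically optimal for $Q=o(n^{1/3})$, and its relative error is unbounded when $Q/n^{1/3}\to\infty$. The seed tours version always has bounded relative error. With equal demands, it is asymptotically optimal when $Q/\sqrt n$ tends to zero or infinity, but not when $Q$ is of order $\sqrt n$. With unequal demands, it also fails for $Q=n^\alpha$ with $1/2<\alpha<2/3$, and it recovers for $\alpha>2/3$.

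---

A common way to plan deliveries is to give each vehicle a seed location, assign the customers to the seeds, and only then sequence each route. The approach goes back to Fisher and Jaikumar (1981) and remains in use; see Chin and Schiffer (2026). Its attraction is that the assignment step has a linear objective. That objective is not the length of the routes, however, and the discrepancy can grow with the number of stops. In this paper we ask how many stops a route may have before the discrepancy matters.

We study this question for the location based heuristic (**LBH**) of Bramel and Simchi-Levi (1995) for the capacitated vehicle routing problem (**CVRP**). The **LBH** chooses seeds and assignments together by solving a capacitated concentrator location problem (**CCLP**). In the star connection heuristic (**SC**), a customer is charged for a round trip to its seed. In the seed tours heuristic (**ST**), it is charged for its insertion into the round trip from the depot to the seed. Bramel and Simchi-Levi prove that **SC** is asymptotically optimal when the capacity is fixed. Yet **ST** gives the shorter routes on five of their seven test problems. We know of no earlier guarantee for **ST**, and of no analysis of either version with growing capacity.

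Growing capacities have been studied for other methods. For equal demands, Haimovich and Rinnooy Kan (1985) show that partitioning a traveling salesman tour is asymptotically optimal when $Q/\sqrt n$ tends to zero or infinity. Mathieu and Zhou (2021) show that it can fail when $Q=\sqrt n$. Nie and Zhou (2023) prove an asymptotic ratio below 1.55 for tour partitioning and for a sweep algorithm, with unit demands and uniform customers in a square.

The choice of connection cost turns out to be decisive. Table I summarizes our results for uniformly distributed customers with bounded integer demands. With equal demands, **ST** matches the tour partitioning bound to first order for every growing capacity, although it forms its clusters without computing a tour through them. With unequal demands, there is a range in which the location problem sorts neighboring customers by demand, so that routes overlap.

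**Table I.** Almost sure behavior of the ratio of heuristic cost to optimal cost for $Q=n^\alpha$. "Gap" means bounded, with lower limit greater than 1.

| Range | **SC** | **ST**, equal demands | **ST**, unequal demands |
|---|---|---|---|
| $0<\alpha<1/3$ | $\to1$ | $\to1$ | $\to1$ |
| $1/3<\alpha<1/2$ | $\Theta(n^{\alpha-1/3})$ | $\to1$ | $\to1$ |
| $\alpha=1/2$ | $\Theta(n^{1/6})$ | gap | gap |
| $1/2<\alpha<2/3$ | $\Theta(n^{1/6})$ | $\to1$ | gap |
| $\alpha>2/3$ | $\Theta(n^{1/6})$ | $\to1$ | $\to1$ |

Section 1 defines the heuristics and the probabilistic model. Section 2 describes the geometry of the clusters. It includes a deterministic bound that also applies to the Fisher–Jaikumar heuristic with arbitrary seeds.

Section 3 proves the positive results for **ST**, and Section 4 the negative ones. Section 5 treats **SC**, and Section 6 contains concluding remarks.

## 1. PRELIMINARIES

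### 1.1. The Two Heuristics

The depot is the origin of the plane. The set of customers is $N=\{x_1,\dots,x_n\}$, and customer $x_i$ has demand $w_i$ and distance $d_i=|x_i|\le R$ from the depot. Let $L(S)$ be the length of a shortest tour through $S$, and put $L_0(S)=L(S\cup\{0\})$. Let $Z^*$ be the optimal value of the **CVRP**, and define
$$\mathrm{Rad}(S)=\frac2Q\sum_{x_i\in S}w_id_i,\qquad \mathrm{Rad}=\mathrm{Rad}(N).$$

The **CCLP** selects distinct customers $s_1,\dots,s_m$ as *seeds* and partitions $N$ into nonempty *clusters* $S_1,\dots,S_m$ with loads $D_j\le Q$. The number $m$ is free. The objective is to minimize
$$\sum_j 2|s_j|+\sum_j\sum_{x\in S_j}c(x,s_j).$$
As in the original formulation, a seed need not belong to its own cluster. For **SC** the connection cost is $c(x,s)=2|x-s|$. For **ST** it is
$$\Delta(x,s)=|x|+|x-s|-|s|.$$
Each heuristic takes any optimal solution of its location problem and returns routes of total length $\sum_jL_0(S_j)$. We denote this length by $Z^{SC}$ or $Z^{ST}$.

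Let $V$ be the optimal value of the location problem for **ST**. For $x_i\in S_j$, write $\rho_i=|x_i-s_j|$ and $\Delta_i=\Delta(x_i,s_j)$. The *radius* of $S_j$ is $r_j=\max_{x_i\in S_j}\rho_i$. The definition of $\Delta$ gives
$$r_j\le |s_j|+\sum_{x_i\in S_j}\Delta_i. \tag{1}$$

If $\phi\in[0,\pi]$ is the angle between $x$ and $s$ at the depot, put $g=|s|-|x|$ and $y=2\sqrt{|x||s|}\sin(\phi/2)$. Then
$$|x-s|^2=g^2+y^2,\qquad \Delta(x,s)=\sqrt{g^2+y^2}-g. \tag{2}$$
In particular, $\Delta(x,s)\le\min\{y,\,y^2/(2g)\}$ when $g\ge0$. We also have
$$\operatorname{dist}(x,[0,s])\le\sqrt{2|x-s|\,\Delta(x,s)}. \tag{3}$$
To see this for $s\ne0$, let $\rho=|x-s|$ and $t=(s-x)\cdot s/|s|$, so that $\Delta\ge\rho-t$. If $0\le t\le|s|$, the squared distance is $\rho^2-t^2\le2\rho\Delta$. If $t<0$, the distance is $\rho\le\Delta$. If $t>|s|$ or $s=0$, it is $|x|\le\min\{\rho,\Delta\}$.

### 1.2. The Probabilistic Model

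Except in subsections 2.1 and 3.1, we use the following *growing capacity model*.

- The customers are independent and uniform in a compact convex set $A$ of area 1. The depot may lie inside or outside $A$, and $R=\max_{z\in A}|z|$.
- The demands are independent of one another and of the locations. They equal $a\in\{1,\dots,W\}$ with a fixed probability $p_a$. They are called *equal* if some $p_a=1$, and *unequal* otherwise.
- The capacity $Q=Q_n$ tends to infinity.

Let $N_a$ be the set of customers with demand $a$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. All estimates hold almost surely (a.s.) for large $n$.

We use four known facts. In the first three, $N'$ consists of the customers whose demands lie in a fixed set, or of those chosen by independent coin tosses. The probability of belonging to $N'$ is a constant $p>0$.

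**Fact 1** (Few 1955; Beardwood, Halton and Hammersley 1959). Any $k$ points in a square of side $t$ have a tour of length at most $Ct\sqrt k$. There is a constant $\beta>0$ such that, for each fixed measurable $U\subseteq A$, $L(N'\cap U)/\sqrt n\to\beta\sqrt p\,\operatorname{area}(U)$.

**Fact 2.** Consider a grid of side $\xi=n^{-7/16}$, and let $\nu=n\xi^2=n^{1/8}$. Uniformly over the grid squares $B\subseteq A$, we have $|N'\cap B|\sim p\nu$ and $L(N'\cap B)\sim\beta\xi\sqrt{p\nu}$.

This follows from Fact 1, Chernoff's bound, the Borel–Cantelli lemma, and the inequality of Rhee and Talagrand (1989). That inequality states that the tour length of independent uniform points in a unit square deviates from its mean by $t$ or more with probability at most $Ce^{-t^2/C}$.

**Fact 3.** Simultaneously for all sets $P$ that are parallelograms or annular sectors centered at the depot,
$$\tfrac12pn\operatorname{area}(P\cap A)-C\log n\le|N'\cap P|\le C\,(n\operatorname{area}(P)+\log n).$$

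This is the Vapnik–Chervonenkis relative deviation bound; see Boucheron, Bousquet and Lugosi (2005, Section 5).

**Fact 4** (Haimovich and Rinnooy Kan 1985; see also Altinkemer and Gavish 1987). Let $S$ have total demand $D$, and let $v$ be a positive integer. Then $S$ can be served by at most $v$ routes, each with load at most $D/v+W$, of total length at most $L(S)+(2v/D)\sum_{x_i\in S}w_id_i$.

To obtain these routes, arrange the demands around a circle in tour order and choose $v$ equally spaced points with a random offset. Start a route at each customer that is hit, and average over the offset. Taking $v=\lceil D/(Q-W)\rceil$, and adding the usual lower bounds, gives
$$\max\{\mathrm{Rad},L(N)\}\le Z^*\le \frac{Q}{Q-W}\,\mathrm{Rad}+L(N)+2R. \tag{4}$$
The same holds for any subset of $N$. Note that $\mathrm{Rad}=\Theta(n/Q)$.

## 2. THE GEOMETRY OF THE CLUSTERS

### 2.1. A Bound for Arbitrary Seeds

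This subsection is deterministic. Fix distinct points $s_1,\dots,s_m$ and disjoint clusters $S_1,\dots,S_m$. Call a set $X\subseteq\bigcup_jS_j$ *optimally assigned* if the parts $X_j=X\cap S_j$ minimize $\sum_j\sum_{x\in X_j}|x-s_j|$ among all partitions of $X$ with the same sizes $|X_j|$.

Once these sizes are fixed, the sum of the costs $\Delta$ differs from this objective by a constant. Hence each set $N_a$ is optimally assigned in the **ST** solution. In particular, customers $x,x'$ with the same demand and with seeds $s,s'$ satisfy
$$|x-s|+|x'-s'|\le|x-s'|+|x'-s|. \tag{5}$$

The convex hulls of the parts may overlap. Nevertheless, the parts can be peeled off one at a time. The next lemma combines two familiar ideas: the use of duality in size-constrained clustering (Aurenhammer, Hoffmann and Aronov 1998), and the hyperbolic boundaries of additively weighted Voronoi cells (Aurenhammer 1991).

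**Lemma 1.** *If $X$ is optimally assigned, its parts can be numbered so that, for $j<l$, no point of $X_l$ lies in the interior of the convex hull of $X_j$.*

**Proof.** Duality for the transportation problem gives numbers $\pi_j$ such that $|x-s_j|-\pi_j\le|x-s_l|-\pi_l$ for all $j,l$ and all $x\in X_j$. Number the parts so that $\pi_1\le\dots\le\pi_m$. For $j<l$, put $\delta=\pi_l-\pi_j\ge0$ and
$$F(z)=(|z-s_j|+\delta)^2-|z-s_l|^2 .$$
Then $F\le0$ on $X_j$ and $F\ge0$ on $X_l$. The function $F$ is the sum of $2\delta|z-s_j|$ and a nonconstant affine function. It is therefore convex, and is not constant on any open set. It follows that $F<0$ in the interior of the convex hull of $X_j$. ∎

We combine this with the patching argument of Karp (1977), which Nie and Zhou apply to the sectors of a sweep.

**Lemma 2.** *Let $P$ be a convex polygon of perimeter $q$. Consider finitely many closed polygonal curves, each meeting the boundary of $P$. Let their total length be $\lambda$ in the interior of $P$ and $\lambda'$ outside $P$. Let $S$ be a finite set of points on these curves. If $S\subseteq P$, then $L(S)\le\lambda+3q/2$. If $S$ avoids the interior of $P$, then $L(S)\le\lambda'+3q/2$.*

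**Proof.** The boundary of $P$ and the arcs in its interior form a connected multigraph. Its odd vertices lie on the boundary and divide it into an even number of pieces. Doubling alternate pieces, at a cost of at most $q/2$, makes the multigraph Eulerian. The same argument applies to the arcs outside $P$. ∎

**Theorem 1.** *Suppose that the seeds are distinct and that $\bigcup_jS_j$ is partitioned into optimally assigned sets $X^1,\dots,X^k$. Then*
$$\sum_jL_0(S_j)\le\sum_{a=1}^kL(X^a)+2\sum_j|s_j|+21k\sum_jr_j .$$

**Proof.** Let $X$ be one of these sets, with its parts numbered as in Lemma 1. The convex hull of $X_j$ has perimeter at most $2\pi r_j$. Apply Lemma 2 to this hull and a shortest tour of $X_j\cup\dots\cup X_m$. This gives
$$L(X_j)+L(X_{j+1}\cup\dots\cup X_m)\le L(X_j\cup\dots\cup X_m)+6\pi r_j .$$
If the hull has no interior, the inequality holds because $L(X_j)\le4r_j$. Summing over $j$ gives $\sum_jL(X_j)\le L(X)+6\pi\sum_jr_j$.

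To serve $S_j$, travel to $s_j$ and back, and attach the tour of each nonempty set $X^a\cap S_j$ to $s_j$ at a cost of at most $2r_j$. The result follows since $6\pi+2<21$. ∎

**Corollary 1.** *Suppose that all demands are equal. Take any $m$ distinct seeds within distance $R$ of the depot, and a capacity-feasible assignment of minimum total insertion cost, as in the Fisher–Jaikumar heuristic. If each cluster is toured optimally, the total length is at most $L(N)+44Rm$.*

For **ST**, inequality (1) gives $\sum_jr_j\le V$. Theorem 1 therefore yields
$$Z^{ST}\le\sum_aL(N_a)+V+21W\sum_jr_j\le\sum_aL(N_a)+22WV. \tag{6}$$

### 2.2. The Value of the Location Problem

We return to the growing capacity model and the **ST** solution. Let $\Gamma=V-\mathrm{Rad}$. Since $|s_j|=d_i+\rho_i-\Delta_i$ for $x_i\in S_j$,
$$\Gamma=\sum_j2|s_j|\Big(1-\frac{D_j}Q\Big)+\sum_i\Big[\Big(1-\frac{2w_i}Q\Big)\Delta_i+\frac{2w_i}Q\rho_i\Big].$$
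For $Q\ge4W$ every term is nonnegative, and
$$\sum_i\Delta_i\le2\Gamma,\qquad\sum_i\rho_i\le Q\Gamma,\qquad\sum_{j:\,D_j\le Q/2}|s_j|\le\Gamma. \tag{7}$$

**Lemma 3.** *The following hold in the growing capacity model.*

*(a) $\Gamma\le C(n/Q^2+\sqrt n)$.*

*(b) If $n^{0.3}\le Q\le n^{2/3}/\log^2n$, then $\Gamma\le C\sqrt n\,Q^{-1/4}$.*

*(c) If $Q/\sqrt n\to\infty$, then $V=o(\sqrt n)$. If $Q\ge n^{2/3}$, then $V\le C(n\log n)^{1/3}$.*

**Proof.** We construct a feasible solution. Divide the plane into $h$ sectors of angle $2\pi/h$ at the depot. In each sector, list the customers by decreasing distance. Cut the list into groups $G_1,G_2,\dots$, starting a new group when the next customer does not fit. Every group but the last has load above $Q-W$, and hence more than $q=\lfloor Q/(2W)\rfloor$ members.

The seed of $G_1$ is its first customer. For $k\ge2$, the seed of $G_k$ is the customer $q$ places before the first customer of $G_k$. This seed lies in $G_{k-1}$ and is not its first member, so all seeds are distinct. For $k\ge3$, it is no farther from the depot than any customer in $G_{k-2}$. The setup costs thus total at most
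$$4Rh+\frac Q{Q-W}\,\mathrm{Rad}\le\mathrm{Rad}+C(h+n/Q^2).$$
In (2), every connection has $g\ge0$ and $y\le C/h$, and so costs at most $C/h$. Taking $h=\lceil\sqrt n\rceil$ proves (a).

Now let $Q\ge n^{0.3}$. If a customer is $t$ places after its seed, Fact 3 gives $t\le C(ng/h+\log n)$. For $t\ge2C\log n$ it follows that $g\ge cth/n$, and the connection costs at most $Cn/(th^3)$. Outside the first groups we have $t\ge q$. Within each first group we sum over $t$, using the bound $C/h$ for the smallest values. Altogether,
$$\Gamma\le C\Big(h+\frac n{Q^2}+\frac{n^2}{Qh^3}+\frac{n\log n}{h^2}+\log n\Big).$$
For (b), take $h=\lceil\sqrt n\,Q^{-1/4}\rceil$. For the two statements in (c), take $h=\lceil n^{3/8}\rceil$ and $h=\lceil(n\log n)^{1/3}\rceil$. ∎

At most $V/(2\epsilon)$ seeds are at distance $\epsilon$ or more from the depot, and at most $C\epsilon^2n$ customers are closer. Since $V=o(n)$ by (a), the number of routes is $m=o(n)$.

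In the range of (b), define
$$\ell=\frac{Q^{3/4}}{\sqrt n},\qquad\omega=\frac{Q^{1/4}}{\sqrt n},\qquad\tau=\frac\ell Q .$$
Then $\ell\to0$, $\ell\omega=Q/n$ and $\omega^2=\ell\tau$. Lemma 3 and (7) give
$$\Gamma\le Cn\tau=o(n/Q),\qquad\sum_i\rho_i\le Cn\ell,\qquad\sum_i\Delta_i\le Cn\tau. \tag{8}$$
Informally, a typical cluster is a sliver of length $\ell$ and width $\omega$ that points at the depot. Zones elongated in this direction, with other proportions, were proposed by Daganzo (1984).

### 2.3. Long Connections Are Rare

The bounds in (8) concern averages, whereas $r_j$ is a maximum. A customer far from a seed can be connected to it cheaply if it lies on the way to the depot. We show that few seeds have such a customer. The reason is that a long connection displaces the ordinary connections from a thin rectangle around it. We also use the fact that nearby long connections are almost parallel, which is familiar from Monge's transport problem (Caffarelli, Feldman and McCann 2002).

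**Lemma 4.** *In the growing capacity model, if $n^{0.3}\le Q\le n^{0.6}$, then $\sum_jr_j=o(n/Q)$.*

**Proof.** Fix $\epsilon>0$; constants in this proof may depend on it. Put $K=\log n$, and note that $\ell\le n^{-0.05}$.

Call a customer *regular* if $\rho_i\le K\ell$ and $\Delta_i\le K\tau$. By (8), at most $Cn/K$ customers are irregular. By (3), a regular customer is within $2K\omega$ of the segment from the depot to its seed. Call a seed $s$ *sound* if $|s|\ge3\epsilon$ and it has at least $Q/(4W)$ regular customers.

We first bound $\sum|s_j|$ over the unsound seeds. Those with $D_j\le Q/2$ contribute at most $\Gamma$. There are at most $2Wn/Q$ others, so those among them with $|s_j|<3\epsilon$ contribute at most $6W\epsilon n/Q$. Each remaining unsound seed has at least $Q/(4W)$ irregular customers, so there are $o(n/Q)$ of these. By (1) and (8), the radii of the unsound seeds sum to at most $(6W\epsilon+o(1))n/Q$.

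There are at most $4Wn/Q$ sound seeds. Those with radius at most $3\epsilon$ contribute at most $12W\epsilon n/Q$.

Fix a demand $a$ with $p_a>0$. Call a sound seed $s$ *bad* if it has a customer $x_s\in N_a$ with $|x_s-s|>3\epsilon$. Since $\epsilon$ is arbitrary and all radii are at most $2R$, it suffices to show that there are $o(n/Q)$ bad seeds.

For a bad seed $s$, let $\Lambda_s$ be the line through $s$ and $x_s$. Put
$$\theta_s=\operatorname{dist}(0,\Lambda_s)+Q^{-1/2},\qquad b_s=\ell^{3/4}\theta_s .$$
Uniformly in $s$, we have $b_s\to0$, $K\ell\theta_s=o(b_s)$ and $K\omega=o(b_s)$. The last relation holds because $b_s\ge\omega\ell^{-1/4}$.

Measure position along $\Lambda_s$ from $s$ toward $x_s$. Let $P_s$ be the rectangle of points with position in $[\epsilon,2\epsilon]$ and distance at most $2b_s$ from $\Lambda_s$. Go through the bad seeds in decreasing order of $b_s$, and *select* a seed if its rectangle is disjoint from those already selected.

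*Step 1: the number of bad seeds is at most $C(n/Q)\sum_{s\text{ selected}}b_s$.*

For each bad seed $s'$ there is a selected seed $s$ with $b=b_s\ge b_{s'}$ and $P_s\cap P_{s'}\ne\emptyset$. Hence there are points $z\in[s,x_s]$ and $z'\in[s',x_{s'}]$ with $|z-z'|\le4b$. Each is at least $\epsilon$ from both ends of its segment, and $|z'-s'|\le2\epsilon$.

The sine of the angle between the two segments is at most $4b/\epsilon$. Otherwise they would cross at a point interior to both, contrary to (5). Therefore $\operatorname{dist}(s',\Lambda_s)\le4b+8b=12b$.

A regular customer of $s'$ is within $2K\omega$ of a point $(1-t)s'$ with $0\le t\le K\ell/(3\epsilon)$. Its distance from $\Lambda_s$ is thus at most $12b+t\theta_s+2K\omega\le13b$. By Fact 3, at most $Cnb$ customers are this close to $\Lambda_s$. Each sound seed has at least $Q/(4W)$ regular customers, so at most $Cnb/Q$ bad seeds are associated with $s$.

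*Step 2: $\sum_{s\text{ selected}}b_s\le C/K$.*

Let $s$ be selected, and write $b=b_s$ and $\theta=\theta_s$. Let $P_s'$ be the rectangle concentric with $P_s$ whose sides are half as long. The set $A$ contains the axis of $P'_s$ and a fixed disc. By convexity it contains every point $(1-\lambda)z+\lambda z^*$, where $\lambda=b/(2R)$, $z$ is in the middle half of that axis, and $z^*$ is in the disc. These points lie in $P_s'$ and cover an area of at least $cb$. By Fact 3, $P_s'$ contains at least $cnb$ customers of $N_a$.

Let $\hat x$ be a regular one, with seed $\hat s$. Let $t$ and $\hat t$ be the positions of $\hat x$ and $\hat s$; both lie in $[\epsilon,2\epsilon]$. Put $\rho=|\hat x-\hat s|\le K\ell$, and let $u$ be the length of the component of $\hat x-\hat s$ perpendicular to $\Lambda_s$. By (5),
$$|x_s-s|+\rho\le|x_s-\hat s|+|\hat x-s|\le|x_s-s|-\hat t+t+(b+u)^2/\epsilon .$$
Hence $u^2\le2\rho(\rho-|t-\hat t|)\le2K\ell(b+u)^2/\epsilon$, and so
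$$u\le u_0=Cb\sqrt{K\ell}=o(b).$$
In particular, $\hat s\in P_s$. Thus each seed $\hat s$ arises from at most one selected $s$. Moreover $|\hat s|\ge\epsilon/2$, so at most $V/\epsilon\le Cn/Q$ seeds arise in all.

Fix $\hat s$. The customer $\hat x$ lies within $u_0$ of the line through $\hat s$ parallel to $\Lambda_s$. It also lies within $K\ell$ of $\hat s$, and within $2K\omega$ of the line through $0$ and $\hat s$. There are two cases.

- If $\theta\le2Q^{-1/2}$, then $\ell\le2\omega/\theta$, and we use the first two constraints.
- Otherwise, the first line is at distance at least $\theta/2-2b\ge\theta/4$ from the depot. The sine of the angle between the two lines is then at least $\theta/(4R)$, and we use the first and third constraints.

In both cases $\hat x$ lies in a parallelogram of area at most
$$CK\omega u_0/\theta\le CK^{3/2}\ell^{1/4}Q/n .$$
By Fact 3, this parallelogram holds at most $Q/K$ customers.

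The disjoint rectangles $P_s'$ therefore contain at most $Cn/K$ regular customers of $N_a$ in total. They also contain at most $Cn/K$ irregular customers. Hence $cn\sum b_s\le Cn/K$.

The two steps bound the number of bad seeds by $Cn/(QK)$. ∎

## 3. WHERE THE SEED TOURS HEURISTIC IS ASYMPTOTICALLY OPTIMAL

### 3.1. Fixed Capacity

We begin with the model of Bramel and Simchi-Levi. Let $\gamma$ be the bin packing constant of the demand distribution, that is, the a.s. limit of the minimum number of vehicles divided by $n$. Their Theorem 1 states that $Z^*/n\to2\gamma E(d)$. The proof of their Theorem 2 shows that the location problem for **SC** has value at most $2\gamma E(d)n+o(n)$.

For **SC** this suffices, because the location value bounds the route length. For **ST** it need not do so, and a further argument is required.

**Theorem 2.** *Let $Q$ be fixed. Let the customers be independent and identically distributed in a compact region of the plane, with expected distance $E(d)$ from the depot. Let the demands be independent and identically distributed in $[0,Q]$, independently of the locations. Then $Z^{ST}/n\to2\gamma E(d)$ (a.s.).*

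**Proof.** Since $\Delta(x,s)\le2|x-s|$, we have $V\le2\gamma E(d)n+o(n)$.

Let $z_j$ be a customer of $S_j$ farthest from the depot. The triangle with vertices $0,s_j,z_j$ has perimeter $2|s_j|+\Delta(z_j,s_j)\ge2|z_j|$. Let $b_n(t)$ be the minimum number of vehicles that can carry the demands of the customers with $d_i>t$. Almost surely, $b_n(t)/n\to\gamma\Pr(d>t)$ for almost every $t$. By bounded convergence,
$$\sum_j|z_j|=\int_0^R\#\{j:|z_j|>t\}\,dt\ge\int_0^Rb_n(t)\,dt=\gamma E(d)n+o(n).$$
The triangles thus account for all but $o(n)$ of $V$. Consequently, the costs $\Delta_i$ of the customers other than the $z_j$ sum to $o(n)$.

Serve $S_j$ by traveling around its triangle, and reach every other customer by a round trip from the side $[0,s_j]$. By (3), such a trip costs at most $4\sqrt{R\Delta_i}$. By the Cauchy–Schwarz inequality these trips total $o(n)$. Hence $Z^*\le Z^{ST}\le V+o(n)$. ∎

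### 3.2. Growing Capacity

**Theorem 3.** *In the growing capacity model,*
$$Z^{ST}\le(1+o(1))\Big(\mathrm{Rad}+\beta\sqrt n\sum_a\sqrt{p_a}\Big)\quad(a.s.), \tag{9}$$
*so that $\limsup Z^{ST}/Z^*\le1+\sum_a\sqrt{p_a}$. Moreover, $Z^{ST}/Z^*\to1$ (a.s.) in each of the following cases:*

*(a) $Q=o(\sqrt n)$;*

*(b) the demands are equal and $Q/\sqrt n\to\infty$;*

*(c) $Q/(n^{2/3}\log^{1/6}n)\to\infty$.*

**Proof.** We prove (9) in three ranges. If $Q\le n^{0.3}$, serve each customer by a round trip from the segment $[0,s_j]$. By (3), (7) and the Cauchy–Schwarz inequality,
$$Z^{ST}\le V+2\sum_i\sqrt{2\rho_i\Delta_i}\le\mathrm{Rad}+(1+4\sqrt Q)\,\Gamma .$$
The last term is $o(n/Q)$ by Lemma 3(a).

If $n^{0.3}\le Q\le n^{0.6}$, use the first inequality of (6), together with (8) and Lemma 4. If $Q\ge n^{0.6}$, use the second inequality of (6) and Lemma 3(c). In both ranges, Fact 1 gives $L(N_a)=(\beta\sqrt{p_a}+o(1))\sqrt n$. This proves (9). The bound on the ratio and cases (a) and (b) follow from (4).

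For (c), call a cluster *full* if its load exceeds $Q-W$. Any customer can be added to a cluster that is not full. Hence every customer in such a cluster minimizes $\Delta$ over the seeds of all such clusters. These customers therefore form a single optimally assigned set, whatever their demands.

There are at most $Cn/Q$ full clusters. By (3), the customers of one cluster with $\Delta_i\le\delta$ lie in a rectangle of area $C\sqrt\delta$. By Fact 3, the number of customers in full clusters is at most
$$C\,\frac nQ\,(n\sqrt\delta+\log n)+\frac V\delta .$$
Lemma 3(c) gives $nV/Q^2\to0$. We may thus choose $\delta$ with $V/n=o(\delta)$ and $\delta=o(Q^2/n^2)$, which makes this number $o(n)$. By Fact 1, any subset of these customers has a tour of length $o(\sqrt n)$.

Apply Theorem 1 separately to the full clusters and to the others. With (1), this gives $Z^{ST}\le L(N)+o(\sqrt n)+22WV=(1+o(1))L(N)$. ∎

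## 4. WHERE THE SEED TOURS HEURISTIC FAILS

### 4.1. Capacities of Order $\sqrt n$

In this range, the trips to the clusters and the tours within them have comparable lengths. The heuristic pays for both in full. A better solution serves some customers on the way. That idea is due to Mathieu and Zhou, who use it for unit demands, $Q=\sqrt n$ and a particular distant depot. We adapt it to our model.

**Theorem 4.** *In the growing capacity model with $Q=\Theta(\sqrt n)$, there is a constant $c>0$ such that, almost surely and for large $n$,*
$$Z^{ST}\ge\mathrm{Rad}+(\beta-o(1))\sqrt n\qquad\text{and}\qquad Z^*\le\mathrm{Rad}+(\beta-c)\sqrt n .$$
*Hence $\liminf Z^{ST}/Z^*>1$ (a.s.).*

**Proof.** Removing the depot from a route shows that $L_0(S_j)\ge L(S_j)+2|s_j|-4r_j$. Joining the cluster tours by a tour through one customer of each gives $L(N)\le\sum_jL(S_j)+C\sqrt m$. By (7), $2\sum_j|s_j|\ge\mathrm{Rad}-2\Gamma$. The first inequality now follows from $m=o(n)$, (8) and Lemma 4.

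For the second, suppose that $Q\ge c_1\sqrt n$. Fix an annular sector in $A$ with radii $r>0$ and $r+2\delta$, where $0<\delta\le\beta c_1/(16W)$. The circle of radius $r+\delta$ divides it into an inner part, of area $u$, and an outer part. Mark each customer in the inner part independently with a small probability $p$. Divide the sector into finitely many wedges of angle at most $p^2$. The constants $C$ below do not depend on $p$.

In one wedge, let $X$ be the set of marked customers and $X'$ the set of customers in the outer part. Let their total demands be $D$ and $D'$, and put $v=\lceil(D+D')/(Q-2W)\rceil$. Serve $X'$ by $v$ routes as in Fact 4. Cut $X$, in angular order, into $v$ groups with loads at most $D/v+W$. Each vehicle visits one group, in increasing order of distance, on the way to its first customer in $X'$. Its load is at most $Q$.

The customers of $X'$ are at most $2\delta$ farther from the depot than those of $X$. Before the groups are inserted, the routes therefore have total length at most
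$$L(X')+\mathrm{Rad}(X\cup X')+4\delta D/Q+o(\sqrt n).$$
Summed over the wedges, the third term is at most $(\beta pu/4+o(1))\sqrt n$.

By (2), inserting a group adds $\sqrt{g^2+y^2}-g$ for each step that leaves a marked customer, where $g\ge0$ is the gain in distance from the depot. The steps that lead into $X'$ add at most $Rp^2$ each, and $Cp^2\sqrt n$ in total. A group has at most $Cp\sqrt n$ members, so by Fact 3 its angular width is at most $C/\sqrt n$. The steps within groups thus have $y\le y_0=C/\sqrt n$.

Put $M=p^{-1/3}$. A step within a group adds at most $y_0/M$ if $g\ge My_0$. Otherwise it adds at most $y_0$, and it starts at a marked customer that has another marked customer within $2My_0$. The expected number of such customers is at most $Cp^2M^2n$. Changing one customer changes this number by a bounded amount. By the inequality of McDiarmid (1989), a bound of the same form holds a.s. for large $n$. The insertions therefore add at most
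$$C\sqrt n\,(p^2+p/M+p^2M^2)\le Cp^{4/3}\sqrt n .$$

Serve the unmarked customers of the inner part by (4), and do the same for the customers outside the sector. By Fact 1, all the tours used have total length
$$\big(\beta(1-u+u\sqrt{1-p})+o(1)\big)\sqrt n\le(\beta-\beta pu/2+o(1))\sqrt n .$$
Thus $Z^*\le\mathrm{Rad}+(\beta-\beta pu/4+Cp^{4/3}+o(1))\sqrt n$. It remains to choose $p$ small. ∎

Every subsequence has a further subsequence along which $Q/\sqrt n$ converges in $[0,\infty]$. Theorems 3 and 4 and inequality (4) therefore give the following.

**Corollary 2.** *In the growing capacity model with equal demands, $Z^{ST}\sim\mathrm{Rad}+\beta\sqrt n$ (a.s.).*

For unit demands in a square, the analysis of Nie and Zhou (their Theorem 5 and Lemmas 12 and 13) gives $\limsup(\mathrm{Rad}+L(N))/Z^*<1.55$. In that setting, **ST** has the same guarantee.

### 4.2. Unequal Demands

When $Q/\sqrt n\to\infty$, a nearly optimal solution must serve light and heavy customers of the same neighborhood together. The location problem does not favor this. It charges by the customer, while capacity is used by weight, so it can gain by trading several light customers for fewer heavy ones. We show that the two requirements are incompatible.

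**Theorem 5.** *In the growing capacity model, suppose that the demands are unequal, that $Q/\sqrt n\to\infty$, and that $Q\le n^{2/3}/\log^2n$. Then $\liminf Z^{ST}/Z^*>1$ (a.s.).*

**Proof.** By (4), $Z^*\sim\beta\sqrt n$. Fix an outcome for which the facts of Section 1 hold. Suppose, for a contradiction, that $Z^{ST}\sim\beta\sqrt n$ along a subsequence.

Let $a$ be the smallest demand with $p=p_a>0$. Call customers with demand $a$ *light*, and the others *heavy*. A *square* will mean a square of the grid in Fact 2 that lies in $A$ and does not contain the depot. There are $(1+o(1))\xi^{-2}$ squares. Let $\bar\rho_B$ and $\bar\Delta_B$ be the averages of $\rho_i$ and $\Delta_i$ over the customers in the square $B$.

Let $M$ be a large constant. Call a customer in $B$ *admissible* if $\rho_i\le M\bar\rho_B$ and $\Delta_i\le M\bar\Delta_B$. Call $B$ *mixed* if a single cluster contains both $W$ admissible light customers of $B$ and $W$ admissible heavy customers of $B$ with a common demand.

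*Step 1: all but a fraction $o(1)$ of the squares are mixed.*

Let $\lambda_B$ be the length of the routes in the interior of $B$. Lemma 2 and Fact 2 give $\lambda_B\ge(\beta-o(1))\xi\sqrt\nu$ for every square.

A route of length $\lambda$ meets at most $C(1+\lambda/\xi)$ squares. The number of incidences between routes and squares is thus at most $C(m+Z^{ST}/\xi)=o(n)$. Hence all but a fraction $o(1)$ of the squares meet only $o(\nu)$ routes.

Suppose that such a square $B$ is not mixed. Delete its inadmissible customers. Then delete at most $W^2$ further customers of $B$ from each route, so that no route retains both light and heavy customers there. At most $(2/M+o(1))\nu$ customers are deleted. By Fact 1, restoring them to a tour costs at most $C\xi\sqrt{\nu/M}$. Apply Lemma 2 separately to the routes that retain light customers and to those that retain heavy ones. With Fact 2, this gives
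$$\lambda_B\ge\Big(\beta\big(\sqrt p+\sqrt{1-p}\big)-C/\sqrt M-o(1)\Big)\xi\sqrt\nu .$$
Since $0<p<1$, we can fix $M$ so that this is at least $(\beta+c)\xi\sqrt\nu$. But the average of $\lambda_B$ over all squares is at most $(\beta+o(1))\xi\sqrt\nu$. This proves the claim.

*Step 2: a limiting distribution.*

For each mixed square, choose one cluster as in the definition. For a point $z$ in that square, let $s(z)$ be the seed of this cluster. Fix a closed annular sector $U$ in the interior of $A$, away from the depot. Choose $z\in U$ uniformly in polar coordinates. From now on, probabilities refer to this choice.

Let $g$ and $y$ be the quantities in (2) for the pair $(z,s(z))$, and put $G_n(z)=g/\ell$ and $Y_n(z)=y/\omega$. By Step 1, these are defined with probability tending to 1.

Near $U$, both $g$ and $y$ are Lipschitz functions of the first point, uniformly in the seed. Also $\xi=o(\omega)$ and $\omega=o(\ell)$. Replacing $z$ by another point of its square therefore changes $g/\ell$ and $y/\omega$ by $o(1)$.

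By (8) and Fact 2, the square $B$ containing $z$ has $E(\bar\rho_B)\le C\ell$ and $E(\bar\Delta_B)\le C\tau$. An admissible customer $x_i\in B$ of the chosen cluster satisfies $-\Delta_i\le g\le\rho_i$ and $y^2\le2\rho_i\Delta_i$. Hence $(G_n,Y_n)$ is tight. Pass to a subsequence along which it converges in distribution to $(G,Y)$. Since $\tau=o(\ell)$, we have $G\ge0$ as well as $Y\ge0$.

Only $Cn/Q$ seeds are at least half as far from the depot as $U$ is, because $V\le Cn/Q$. For each of them, the event $\{|g|<t\ell,\ y<t'\omega\}$ has probability at most $Ctt'\ell\omega=Ctt'Q/n$. Therefore
$$\Pr(G<t,\ Y<t')\le Ctt'\qquad\text{for all }t,t'>0 .$$
In particular, $G$ and $Y$ are positive with probability 1.

Put $H=Y^2/(2G)$. By (2), $H$ is the limit in distribution of $\Delta_i/\tau$ for the admissible customer above. Fatou's lemma gives $E(H)<\infty$. For each $\epsilon>0$, as $t\to0$,
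$$\Pr(G<t)\le\Pr(G<t,\ Y<\epsilon)+\Pr\big(H\ge\epsilon^2/(2t)\big)\le C\epsilon t+o(t).$$
It follows that
$$\Pr(G<t)=o(t)\qquad\text{as }t\to0. \tag{10}$$

*Step 3: exchanges contradict (10).*

Fix $\eta>0$, and let $z'=z+\eta\ell z/|z|$. Since $\ell\to0$, the distributions of $z$ and $z'$ differ by $o(1)$ in total variation. Along a further subsequence, $(G_n(z),Y_n(z),G_n(z'),Y_n(z'))$ converges in distribution to $(G,Y,G',Y')$, where $(G',Y')$ is distributed as $(G,Y)$. Put $H'=Y'^2/(2G')$, $s=s(z)$ and $s'=s(z')$.

For a fixed seed, moving from $z$ to $z'$ reduces $g$ by $\eta\ell$ and multiplies $y$ by $1+o(1)$. Suppose that $G>\eta$. By (2), moving a customer in the square of $z$ from $s$ to $s'$ has the following limiting cost, in units of $\tau$:
$$u=\frac{H'G'}{G'+\eta}-H .$$
Moving a customer in the square of $z'$ from $s'$ to $s$ has the limiting saving
$$u'=H'-\frac{HG}{G-\eta}.$$
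These approximations are uniform on compact sets of values of $(G,Y,G',Y')$ with $G>\eta$ and $G'>0$. Inequalities between the actual costs therefore pass to the limit.

If $s\ne s'$, two exchanges preserve both loads.

- Exchange one light customer near $z$ for one light customer near $z'$. Optimality gives $u\ge u'$.
- Let $a'$ be the common heavy demand in the square of $z'$. Exchange $a'$ light customers near $z$ for $a$ heavy customers near $z'$. Optimality gives $a'u\ge au'$.

Since $a/a'\le1-1/W$, these imply $Wu\ge(W-1)u'$, whatever the sign of $u'$. If $s=s'$, the actual cost and saving are zero, and the same inequality holds. After rearrangement, it says that on the event $G>\eta$,
$$H'\Big(1-\frac{W\eta}{G'+\eta}\Big)\ge H\Big(1-\frac{(W-1)\eta}{G-\eta}\Big). \tag{11}$$

Let $T'$ be the left side of (11) and $T^+$ the right side. Let $T=H\big(1-W\eta/(G+\eta)\big)$, which has the same distribution as $T'$. When $G\ge4W\eta$, we have $0\le T\le T^+\le H$ and
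$$T^+-T=H\eta\,\frac{G-(2W-1)\eta}{G^2-\eta^2}\ge\frac{H\eta}{2G}.$$
Let $\psi(t)=1-\exp(-\max\{t,0\})$. Then $\psi(T')-\psi(T)\ge\eta He^{-H}/(2G)$ when $G\ge4W\eta$, and this difference is always at least $-1$. Its expectation is zero, so
$$\frac{\Pr(G<4W\eta)}{\eta}\ge E\Big(\frac{He^{-H}}{2G}\,;\ G\ge4W\eta\Big).$$
The distribution of $(G,H)$ does not depend on $\eta$. As $\eta\to0$, the right side increases to a positive, possibly infinite, limit. The left side tends to zero by (10). This is a contradiction. ∎

## 5. THE STAR CONNECTION HEURISTIC

A star greatly overstates the cost of a large cluster. Once the capacity is large, the location problem responds by using too many vehicles.

**Theorem 6.** *In the growing capacity model, $Z^{SC}/Z^*\to1$ (a.s.) if $Q=o(n^{1/3})$. For every growing capacity,*
$$\frac{Z^{SC}}{Z^*}=\Theta\Big(1+\frac{\min\{Q,\sqrt n\}}{n^{1/3}}\Big)\quad(a.s.).$$

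**Proof.** Let $V^{SC}$ be the optimal value of the location problem. Following Bramel and Simchi-Levi, we bound it by a grid construction. Cover $A$ by $O(n^{2/3})$ squares of side $n^{-1/3}$. Divide the customers of each square into feasible groups, all but one of which have load above $Q-W$. Take as the seed of each group its member nearest the depot. This gives
$$Z^{SC}\le V^{SC}\le\frac Q{Q-W}\,\mathrm{Rad}+Cn^{2/3}.$$
With (4), the first statement follows.

We next show that $Z^{SC}\ge cn^{2/3}$. If $Q\le n^{1/3}$, this follows from $Z^{SC}\ge\mathrm{Rad}$. Otherwise $V^{SC}\le Cn^{2/3}$, so at least $n/2$ customers are within $Cn^{-1/3}$ of their seeds. At least $n/4$ of them are at distance $1/4$ or more from the depot, since a disc of radius $1/4$ has area below $1/4$. By Fact 3, a cluster contains at most $Cn^{1/3}$ such customers. Hence at least $cn^{2/3}$ routes have length $1/2$ or more.

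Thus $Z^{SC}=\Theta(n/Q+n^{2/3})$, while $Z^*=\Theta(n/Q+\sqrt n)$ by (4). ∎

## 6. CONCLUDING REMARKS

With a fixed capacity, the two versions of the **LBH** have the same first-order cost. With a growing capacity they separate: the ratio of **SC** reaches order $n^{1/6}$, while that of **ST** stays bounded. This supports the use of insertion costs when routes have many stops. Theorem 5 also identifies a weakness of these costs that does not appear when demands are equal.

Two boundary cases remain open. We have not decided whether **SC** is asymptotically optimal when $Q$ is of order $n^{1/3}$. Nor have we decided this for **ST** with unequal demands when $Q$ is within logarithmic factors of $n^{2/3}$.

Our results for the **LBH** concern exact solutions of the location problem, which is NP-hard in general. They do not cover the truncated search or the enhancement phase used in the original experiments. Theorem 1 asks only for an optimal assignment within each class of customers, which is a transportation problem. It may therefore be useful in analyzing faster methods of seed selection.
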